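# Testing Multiclass Linear Classifiers from Gaussian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labeled Gaussian samples are needed to test whether the labels come from a $k$-class linear classifier or are $\varepsilon$-far from every such classifier. With two classes, about $\sqrt d$ samples are known to suffice in dimension $d$, far fewer than learning requires. We show that for every fixed $k$ and large $d$, the sample complexity is $\sqrt d\,\varepsilon^{-2^{k-1}}$, up to factors polylogarithmic in $1/\varepsilon$. Each added class therefore squares the dependence on the accuracy. When $k$ grows with $d$, the square-root rate breaks down at $k=(1+o(1))\log_2\ln d$. For every $\eta>0$, a small constant $\varepsilon$ and $O(\log\log d)$ classes already force $d^{1-\eta}$ samples, so testing becomes nearly as expensive as learning.

## 1 Introduction

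Before collecting enough data to fit a model, one would like to know whether the model class is adequate. For binary linear classifiers with Gaussian features, this can be decided cheaply. Learning takes order $d$ samples, but $\tilde O(\sqrt d)$ samples distinguish a halfspace from a labeling far from all halfspaces (Balcan et al., 2012). The best achievable error in a logistic model can be estimated at the same cost (Kong and Valiant, 2018).

These results rest on one fact: the length of a class mean can be estimated long before its direction, and halfspaces maximize that length. With three or more classes, the fact no longer applies. Each class is a polyhedron, and restricting to a pair of classes destroys the Gaussian marginal. To our knowledge, the best available tester for $k\ge3$ is to learn the classifier from $\tilde O(dk/\varepsilon)$ samples and validate it.

This paper asks whether testing remains easier than learning, and how the answer changes with the number of classes.

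## 2 Our contributions

Theorem 1 gives a tester whose sample size grows as $\sqrt d$ for every fixed $k$, and shows that the optimal exponent of $1/\varepsilon$ is exactly $2^{k-1}$. Theorem 2 lets $k$ grow and shows that the advantage over learning nearly disappears with $O(\log\log d)$ classes. Both lower bounds hold for all tests, with no restriction on computation.

Corollary 3 transfers the fixed-$k$ lower bound to estimating the Bayes error of a well-specified softmax model. Proposition 4 identifies the source of the difficulty. If the gap between the two largest scores is typically not too small relative to the weights, the dependence on $k$ is polynomial.

The main technical step is a sharp stability theorem. If the class frequencies agree and the Gram matrix of the class moments is within $\delta$ of that of a linear classifier, then the labels are within roughly $\delta^{1/2^{k-1}}$ of a linear classifier. This exponent cannot be improved.

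## 3 Related work

Testing with fewer samples than learning goes back to Goldreich et al. (1998) and Kearns and Ron (2000).

### 3.1 Testing binary linear classifiers

Matulef et al. (2010) test halfspaces with $\mathrm{poly}(1/\varepsilon)$ chosen queries, by comparing the degree-one Hermite weight with the bias. Balcan et al. (2012) estimate this weight from random samples and prove upper and lower bounds of $\tilde\Theta(\sqrt d)$. Harms (2019) extends this to rotation-invariant marginals. Kong and Valiant (2018) estimate the optimal error of a binary logistic model to accuracy $O((\sqrt d/n)^{1/2})$ from $n$ isotropic samples. Our statistic is the matrix version of the one used in these works.

With chosen queries, low-dimensional functions can be tested at a cost independent of $d$ (De et al., 2019). We allow only random samples.

### 3.2 Multiclass classifiers and the role of low-order moments

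A halfspace is determined by its moments of degree at most one (Chow, 1961), and robust versions of this fact are known (De et al., 2014). For multiclass classifiers with Gaussian features, Diakonikolas et al. (2025, 2026) give noise-tolerant learners that use at least order $d$ samples. The 2026 paper shows that a decision list forces exponentially large weights and slows the perceptron. Our hard classifier is also a decision list. What is new is a second labeling, far from linear, whose moments are doubly exponentially close to it.

Hiding a moment-matched model in a random subspace is standard in statistical query lower bounds (Diakonikolas et al., 2017). Here both models have nonzero class means, so at the relevant sample sizes neither is close to pure noise. Lemma 5 handles this with the second-moment argument behind small subgraph conditioning (Janson, 1995), and Lemma 6 with a hybrid argument. Repeated square roots also arise in error bounds for linear matrix inequalities (Sturm, 2000).

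Proposition 4 isolates the typical top-two score gap, as Subramanian et al. (2022) do for minimum-norm interpolation. We use their bound on that gap for orthogonal classes.

## 4 Problem setup

We observe i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\in[k]$, where $2\le k\le d$. The conditional law of $y$ given $x$, called the *labeling*, is arbitrary. A *linear classifier* is

$$g(x)=\arg\max_{i\in[k]}s_i(x),\qquad s_i(x)=b_i+w_i\cdot x,$$

with ties going to the smallest index.

**Definition 1 (Sample complexity of testing).** A tester accepts with probability at least $2/3$ if $y=g(x)$ for some linear classifier $g$. It rejects with probability at least $2/3$ if $\mathbb P(y\ne g(x))\ge\varepsilon$ for every linear classifier $g$. We write $N(d,k,\varepsilon)$ for the least sample size at which a tester exists.

Define the class frequencies, the $k\times d$ matrix of class moments, and its Gram matrix by

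$$p_i=\mathbb P(y=i),\qquad M_i=\mathbb E[x\,\mathbf 1\{y=i\}],\qquad G=MM^\top .$$

We write $p^g,M^g,G^g$ when the labels are given by $g$.

**Definition 2 (The Gram test with tolerance $\delta$).** Compute empirical versions $\hat p,\hat M$ from $n$ samples and $\hat M'$ from $n$ further samples. Put $\hat G=\hat M\hat M'^\top$. Accept if some linear classifier $g$ satisfies $|p^g-\hat p|\le\delta^2/2$ and $\|G^g-\hat G\|_F\le\delta/2$.

## 5 Main results

**Theorem 1 (A fixed number of classes).** There is a universal constant $C$ such that the following hold for all $k\ge2$ and $\varepsilon\le1/C$.

(a) For all $d\ge k$,

$$N(d,k,\varepsilon)\le C\Big(\frac{\sqrt d}{\delta}+\frac1{\delta^4}\Big),\qquad\text{where }\ \delta=\Big(\frac{\varepsilon}{Ck^{10}\ln(1/\varepsilon)}\Big)^{2^{k-1}} .$$

(b) $\displaystyle\liminf_{d\to\infty}\frac{N(d,k,\varepsilon)}{\sqrt d}\ge\Big(\frac1{C\varepsilon}\Big)^{2^{k-1}}$.

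Up to logarithms, the cost for large $d$ is thus $\sqrt d/\varepsilon^2$ with two classes, $\sqrt d/\varepsilon^4$ with three, and $\sqrt d/\varepsilon^8$ with four.

**Theorem 2 (A growing number of classes).** For every integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. If $\varepsilon\le1/C_\ell$, $d\ge C_\ell$ and $k\ge2+\ell\lceil\log_2\ln d\rceil$, then

$$N(d,k,\varepsilon)\ge\frac{d^{\,1-2/(\ell+4)}}{C_\ell(\ln\ln d)^2}.$$

Fix a small $\varepsilon$ and any $c>0$. If $k\le(1-c)\log_2\ln d$, Theorem 1(a) gives $N\le d^{1/2+o(1)}$. If $k\ge\log_2\ln d+3$, Theorem 2 gives $N\ge d^{3/5-o(1)}$. Larger multiples of $\log\log d$, with smaller constants $\varepsilon$, push the exponent toward one.

A *softmax model* is a labeling with $\mathbb P(y=i\mid x)\propto e^{s_i(x)}$ for affine scores $s_i$.

**Corollary 3 (Estimating the Bayes error).** There is a universal constant $C$ with the following property. Fix $k$ and $\varepsilon\le 1/2$ with $C\varepsilon\ln(k/\varepsilon)\le1$. For all large $d$, estimating the Bayes error of every $k$-class softmax model to within $\varepsilon$, with probability $2/3$, requires at least $\sqrt d\,(C\varepsilon\ln(k/\varepsilon))^{-2^{k-1}}$ samples.

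For $k=2$ this matches the rate of Kong and Valiant (2018) up to logarithms. For $k\ge3$ it rules that rate out.

**Proposition 4 (Classifiers with a margin).** Let $\tau,\varepsilon\in(0,1]$. Consider the linear classifiers with all $|(b_i,w_i)|\le1$ whose two largest scores differ by at least $\tau$ with probability at least $1-\varepsilon/2$. This subclass can be tested at distance $\varepsilon$ with

$$O\big(k^{3/2}\sqrt d/(\varepsilon\tau)^2\big)+\mathrm{poly}\big(k/(\varepsilon\tau)\big)$$

samples.

For example, take orthonormal $w_i$ and zero intercepts. For each $\varepsilon$ there is $\theta>0$ such that, for large $k$, the condition holds with $\tau=\theta/\sqrt{2\ln k}$ (Subramanian et al., 2022, Lemma 2).

### 5.1 Proof sketch

**Upper bound.** For a linear classifier $g$, the quantity $s_{g(x)}(x)-s_y(x)$ is nonnegative, and its expectation depends only on the class moments. If the moments nearly agree, then $y$ and $g$ can differ only where scores are nearly tied. An expectation of $\delta$ permits disagreement on mass about $\sqrt\delta$.

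The weights may live on very different scales, so this argument only separates the classes into two groups. We repeat it inside each group. Points that crossed between the groups now act as an error of size $\sqrt\delta$, and the next split has error $\delta^{1/4}$. There are at most $k-1$ levels.

**Lower bound.** We run this process backward. Start with two classes and swap their labels on a band of mass about $\varepsilon$. This changes the moments by $\varepsilon^2$.

Now add a class that overrides the others when a fresh coordinate is large. Bending its boundary by $\varepsilon^2$ reweights the old classes and restores their moments in the old coordinates exactly. The only first-moment error left is in the fresh coordinate, and it has size $\varepsilon^4$. Each further class squares the error again. For moments up to degree $\ell$, each squaring takes $\ell$ classes.

Finally, we show that after a random rotation, $d^{1-2/(\ell+4)-o(1)}$ samples cannot separate labelings whose moments agree to degree $\ell$.

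## 6 Conclusion

For a fixed number of classes, multiclass linear classifiers can be tested at the binary rate $\sqrt d$. The price in accuracy is doubly exponential in $k$, and the square-root rate ends at about $\log_2\ln d$ classes.

Several questions remain. Our bounds leave a factor $k^{10}\ln(1/\varepsilon)$ in the base of the exponential. We do not determine the exact power of $d$ above the threshold, or whether one fixed $\varepsilon$ can force $d^{1-o(1)}$ samples. We assume a known covariance. The acceptance region of the Gram test does not depend on $d$, but we make no claim about the time needed to decide membership in it.

# Appendix

Appendix A fixes notation. Appendix B states six lemmas and derives the main results from them. Appendix C lists the outside results we use, and Appendix D proves three supporting bounds. Appendix E proves the six lemmas.

## A Notation

The constants $c,C$ are universal, and $c_\ell,C_\ell$ depend only on $\ell$. All are positive and may change from line to line.

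| Symbol | Meaning |
|---|---|
| $\gamma$, $\Phi$ | Standard Gaussian measure and distribution function |
| $\mathrm{leak}(A)$ | Probability that exactly one of $y$ and $g(x)$ lies in $A\subseteq[k]$ |
| $\zeta$ | Frobenius distance between $(p,M)$ and $(p^g,M^g)$ |
| $f_j(z)$ | Probability that a labeling $f$ of $\mathbb R^K$ gives $z$ the label $j$ |
| $F^{(r)}$ | Degree-$r$ Hermite component of $F\in L^2(\gamma)$ |
| $U$ | Uniformly random $K\times d$ matrix with orthonormal rows |
| $P_f^n$ | Law of $n$ samples $(x,f(Ux))$, with one draw of $U$ shared by all |

For labelings $f,g$ of $\mathbb R^K$ with the same positive class frequencies $p$, put

$$\Delta_\ell(f,g)^2=\sum_j\frac1{p_j}\sum_{r=1}^{\ell}\big\|(f_j-g_j)^{(r)}\big\|_2^2 .$$

## B Proofs of the main results

The first three lemmas give the upper bounds.

**Lemma 1 (Estimating the Gram matrix).** $\mathbb E|\hat p-p|^2\le1/n$ and $\mathbb E\|\hat G-G\|_F^2\le2/n+d/n^2$.

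**Lemma 2 (The first split).** Let $g$ be linear, with $|p-p^g|\le\delta^2$ and $\|G-G^g\|_F\le\delta\le1/2$. After composing $g$ with a suitable orthogonal map, $\zeta^2\le2\sqrt k\,\delta$, and some nonempty $A\subsetneq[k]$ has $\mathrm{leak}(A)\le Ck^3\sqrt\delta$.

**Lemma 3 (Later splits).** Let $g$ be linear, $|A|\ge2$, and $\max\{\zeta,\mathrm{leak}(A)\}\le\lambda\le1/2$. Then $A$ splits into two nonempty sets, each with leak at most $Ck^4\sqrt{\lambda\ln(1/\lambda)}$.

The other three give the lower bounds.

**Lemma 4 (A hard pair).** Let $\ell\ge1$, $m\ge0$, $\varepsilon\le1/C_\ell$ and $K=\ell m+1$. There are deterministic labelings $f,g$ of $\mathbb R^K$, with $K+1$ classes and equal positive class frequencies, such that:

1. $g$ is an almost-everywhere limit of linear classifiers.
2. For every $U$, the labeling $f(Ux)$ is $\varepsilon$-far from every linear classifier, with any number of classes.
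3. $\Delta_\ell(f,g)\le(C_\ell\varepsilon)^{2^{m+1}}$.

**Lemma 5 (Indistinguishability at scale $\sqrt d$).** Fix labelings $f,g$ of $\mathbb R^K$ with equal positive class frequencies, and fix $\beta>0$. If $n=\lfloor\beta\sqrt d\rfloor$, then

$$\limsup_{d\to\infty}\mathrm{TV}(P_f^n,P_g^n)\le\beta\,\Delta_1(f,g).$$

**Lemma 6 (Indistinguishability beyond $\sqrt d$).** Let $f,g$ be deterministic $k$-class labelings of $\mathbb R^K$ with equal positive class frequencies, where $K\le k$. Suppose $n\ge\sqrt d$ and $\omega:=100k^2n/d\le1/k$. Then

$$\mathrm{TV}(P_f^n,P_g^n)\le C_\ell\, nk\omega\,\big(\Delta_\ell(f,g)+\omega^{\ell/2}\big)+ne^{-n}.$$

### B.1 Proof of Theorem 1(a)

Take $n\ge C(\sqrt d/\delta+\delta^{-4})$. By Lemma 1 and Markov's inequality, with probability at least $2/3$ we have $|\hat p-p|\le\delta^2/2$ and $\|\hat G-G\|_F\le\delta/2$. On this event the test accepts linear labelings, and acceptance yields a $g$ satisfying the hypotheses of Lemma 2. It remains to show that the rotated $g$ has $\mathbb P(y\ne g(x))<\varepsilon$.

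Let $C_*\ge2$ be a constant valid in Lemmas 2 and 3. Write $\delta=\alpha^{2^{k-1}}$, and set

$$H=4C_*^2k^8\ln(1/\alpha),\qquad\lambda_j=H\,2^j\alpha^{2^j}.$$

Here $\alpha=\varepsilon/(Ck^{10}\ln(1/\varepsilon))$. For $C$ large, $\lambda_0<\varepsilon/k$ and the sequence $\lambda_j$ decreases. Since $\ln(1/\lambda_{j+1})\le2^{j+1}\ln(1/\alpha)$,

$$C_*k^4\sqrt{\lambda_{j+1}\ln(1/\lambda_{j+1})}\le\lambda_j .$$

Lemma 2 gives $\zeta\le\lambda_{k-2}$. It also splits $[k]$ into $A$ and $A^c$, each of size at most $k-1$ and leak at most $\lambda_{k-2}$. Apply Lemma 3 repeatedly to every part that is not a singleton. After at most $k-2$ rounds, all parts are singletons with leak at most $\lambda_0$. Hence

$$\mathbb P(y\ne g(x))\le\sum_i\mathrm{leak}(\{i\})<\varepsilon.\qquad\blacksquare$$

### B.2 Proofs of Theorem 1(b) and Theorem 2

Take $f,g$ from Lemma 4 with $K+1\le k$. Unused classes can be given duplicate scores that never win a tie. For fixed $n$, acceptance probabilities are continuous under almost-everywhere limits of labelings. So for every $U$, a tester accepts $g(Ux)$ and rejects $f(Ux)$, each with probability at least $2/3$. This forces $\mathrm{TV}(P_f^n,P_g^n)\ge1/3$.

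For Theorem 1(b), take $\ell=1$ and $m=k-2$. Lemma 5 with $\beta=\frac14(C_1\varepsilon)^{-2^{k-1}}$ bounds the limiting total variation by $1/4$.

For Theorem 2, take $m=\lceil\log_2\ln d\rceil$, and take $\varepsilon$ small enough that the base in Lemma 4(3) is at most $1/e$. Then $\Delta_\ell\le d^{-2}$, and the pair uses $k_0=\ell m+2\le C_\ell\ln\ln d$ classes. Apply Lemma 6 with $k_0$ classes and

$$n=\big\lfloor c_\ell\, d^{(\ell+2)/(\ell+4)}/k_0^2\big\rfloor .$$

Its hypotheses hold for large $d$. We have $nk_0\omega\Delta_\ell\le1/d$ and $nk_0\omega^{1+\ell/2}\le c_\ell(100c_\ell)^{1+\ell/2}$. For small $c_\ell$ and large $d$, the total variation is below $1/3$. ∎

### B.3 Proof of Corollary 3

Consider any labeling $h$ whose probabilities are bounded below. Its population cross-entropy is coercive over softmax models with $s_1=0$, so it has a minimizer $h^*$. The first-order conditions say that $h^*$ has the same $(p,M)$ as $h$. The conditional entropy of $h^*$ therefore equals the minimal cross-entropy, which is at least the conditional entropy of $h$.

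Take $f,g$ from Lemma 4 with $\ell=1$, $m=k-2$ and distance parameter $\eta$. For small $\rho>0$, consider the mixtures

$$h_0=(1-\rho)g+\rho p,\qquad h_1=(1-\rho)\tfrac{f+g}2+\rho p .$$

As $\rho\to0$, the moments of $h_0^*$ approach those of $g$, which is a limit of linear classifiers. By the argument of Section B.1, the Bayes error of $h_0^*$ tends to zero.

Since $\mathbb P(f\ne g)\ge\eta$, the conditional entropy of $h_1^*$ is at least $(1-\rho)\eta\ln2$. By Fano's inequality, its Bayes error is at least $c\eta/\ln(k/\eta)$. With $\eta=C\varepsilon\ln(k/\varepsilon)$ and $\rho$ small, the two Bayes errors differ by more than $2\varepsilon$.

An estimator would therefore distinguish $h_0^*(Ux)$ from $h_1^*(Ux)$, both of which are softmax models. But $\Delta_1(h_0^*,h_1^*)\le(C\eta)^{2^{k-1}}$, so Lemma 5 gives the bound. ∎

### B.4 Proof of Proposition 4

The subclass is invariant under rotations. Run the Gram test over it with $\delta=(\varepsilon\tau)^2/(16k^{3/2})$. As in Section B.1, acceptance yields a $g$ in the subclass with $\zeta^2\le2\sqrt k\delta$. Then

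$$\mathbb E[s_{g(x)}(x)-s_y(x)]\le\sqrt k\,\zeta\le\varepsilon\tau/\sqrt8 .$$

The integrand is nonnegative. It is at least $\tau$ whenever $y\ne g(x)$ and the top-two gap is at least $\tau$. Hence $\mathbb P(y\ne g(x))\le\varepsilon/2+\varepsilon/\sqrt8<\varepsilon$. ∎

## C Results from elsewhere

**Log-concavity (Prékopa, 1973).** If $S\subseteq\mathbb R^d\times\mathbb R$ is convex, then $u\mapsto\gamma\{x:(x,u)\in S\}$ is log-concave.

**Anti-concentration (Carbery and Wright, 2001).** A nonzero polynomial $q$ of degree at most $\ell$ satisfies $\gamma\{|q|\le u\|q\|_2\}\le C\ell u^{1/\ell}$. Choosing $u$ to make this bound $\gamma(S)/2$ gives, for every measurable $S$,

$$\mathbb E[|q|\mathbf 1_S]\ge c_\ell\,\gamma(S)^{\ell+1}\|q\|_2.\tag{1}$$

**Hypercontractivity (Nelson, 1973).** If $X,X'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho<1$, then $\mathbb E[h(X)h'(X')]\le\|h\|_{1+\rho}\|h'\|_{1+\rho}$.

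**Hermite expansion.** Let $U,U'$ have orthonormal rows, and put $O=UU'^\top$. Then

$$\mathbb E[F(Ux)F'(U'x)]=\sum_{r\ge0}\langle T_r,O^{\otimes r}T'_r\rangle,$$

where $T_r$ is the coefficient tensor of $F^{(r)}$, normalized so that $\|T_r\|_F=\|F^{(r)}\|_2$. The $r$-th term has absolute value at most $\|O\|_{\rm op}^r\|F^{(r)}\|_2\|F'^{(r)}\|_2$.

## D Utility bounds

**Lemma 7 (Alignment).** Suppose $\|G-G^g\|_F\le\delta$. After composing $g$ with an orthogonal map, $D=M^g-M$ satisfies $\|D\|_F^2\le\sqrt k\,\delta$ and $\|D(M^g)^\top\|_F\le\delta$.

*Proof.* Write $M=SQ$ and $M^g=S'Q'$, where $S=G^{1/2}$, $S'=(G^g)^{1/2}$, and $Q,Q'$ have orthonormal rows. Rotate $g$ so that $Q'=Q$.

Let $(\mu_a,u_a)$ and $(\sigma_b,v_b)$ be the eigenpairs of $S$ and $S'$. Put $c_{ab}=(u_a\cdot v_b)^2$, so that $\sum c_{ab}=k$. The hypothesis reads $\sum(\sigma_b^2-\mu_a^2)^2c_{ab}\le\delta^2$. Therefore

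$$\|D(M^g)^\top\|_F^2=\sum(\sigma_b-\mu_a)^2\sigma_b^2c_{ab}\le\delta^2,$$

and by Cauchy–Schwarz,

$$\|D\|_F^2=\sum(\sigma_b-\mu_a)^2c_{ab}\le\sum|\sigma_b^2-\mu_a^2|\,c_{ab}\le\sqrt k\,\delta.\qquad\blacksquare$$

**Lemma 8 (Overlap of spread-out directions).** Let $u,u'$ be independent unit vectors in $\mathbb R^d$. Suppose their densities with respect to the uniform law are at most $e^L$, where $L\ge1$. For $t\ge32L/d$,

$$\mathbb P(|u\cdot u'|\ge t)\le2e^{-t^2d/1536}.$$

*Proof.* Assume $t\le1$. Multiply $u,u'$ by independent $\chi_d$ radii conditioned to lie in $[\sqrt d/2,2\sqrt d]$, an event of probability at least $1/e$. The resulting vectors $\xi,\xi'$ have densities $h,h'\le e^{2L}$ with respect to $\gamma$. So $\|h\|_{1+\rho}$ and $\|h'\|_{1+\rho}$ are at most $e^{2L\rho}$.

Writing out the joint density of a $\rho$-correlated pair, hypercontractivity says

$$\mathbb E\Big[(1-\rho^2)^{-d/2}\exp\frac{2\rho\,\xi\cdot\xi'-\rho^2(|\xi|^2+|\xi'|^2)}{2(1-\rho^2)}\Big]\le e^{4L\rho}.$$

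If $\rho\le1/2$ and $u\cdot u'\ge t$, the integrand is at least $\exp(\rho td/4-6\rho^2d)$. Since $4L\le td/8$, we get $\mathbb P(u\cdot u'\ge t)\le\exp(-\rho td/8+6\rho^2d)$. Take $\rho=t/96$, and repeat with $-u'$. ∎

The last bound concerns likelihood ratios. Let $Q_0$ be the law of one sample in which $y\sim p$ is independent of $x$. Given $U$, a sample labeled by $f$ has density $f_y(Ux)/p_y$ with respect to $Q_0$. The inner product of two such densities is

$$\kappa_{fg}(U,U')=\sum_j\frac{\mathbb E[f_j(Ux)g_j(U'x)]}{p_j},$$

which we extend bilinearly in $f$ and $g$. Put $o=\|UU'^\top\|_{\rm op}\le1$.

**Lemma 9 (Likelihood kernel).** Let $f,g,\phi$ be $k$-class labelings with frequencies $p$. Put $h=f-g$, $\Delta=\Delta_\ell(f,g)$ and $\tilde M=\mathrm{diag}(p)^{-1/2}M^f$. Then

$$0\le\kappa_{fg}\le1+ko,\qquad\big|\kappa_{ff}-1-\langle\tilde M^\top\tilde M,UU'^\top\rangle\big|\le ko^2,$$

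$$|\kappa_{hh}|\le o\Delta^2+2ko^{\ell+1},\qquad|\kappa_{h\phi}|,\,|\kappa_{\phi h}|\le\sqrt k\,\big(o\Delta+\sqrt{2k}\,o^{\ell+1}\big).$$

*Proof.* Since $0\le f_j,g_j\le1$, we have $\sum_j\|f_j\|_2^2/p_j\le k$ and $\sum_j\|h_j\|_2^2/p_j\le2k$. Also $f_j^{(0)}=p_j$, $f_j^{(1)}(z)=M^f_j\cdot z$ and $h_j^{(0)}=0$. Each bound now follows from the Hermite expansion and Cauchy–Schwarz. ∎

## E Proofs of the lemmas used in Appendix B

### E.1 Proof of Lemma 1: estimating the Gram matrix

The bound on $\hat p$ is immediate. Write $\hat M=M+Z$ and $\hat M'=M+Z'$. Then

$$\hat G-G=ZM^\top+MZ'^\top+ZZ'^\top,$$

and the three terms are uncorrelated. For a fixed matrix $B$,

$$\mathbb E\|ZB^\top\|_F^2\le\mathbb E|Bx|^2/n=\|B\|_F^2/n .$$

It remains to use $\|M\|_F^2\le\sum_ip_i=1$ and $\mathbb E\|Z'\|_F^2\le d/n$. ∎

### E.2 Proof of Lemma 2: the first split

Rotate $g$ as in Lemma 7. This gives $\zeta^2\le\delta^4+\sqrt k\delta\le2\sqrt k\delta$. If some $p_i^g<\sqrt\delta$, then $A=\{i\}$ has leak at most $3\sqrt\delta$. So assume all $p_i^g\ge\sqrt\delta$. The scores are then distinct functions, and ties have probability zero. Subtract $s_1$ from every score, so that $s_1=0$.

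**Step 1: mass near a cut.** For nonempty $A\subsetneq[k]$, define

$$F_A(u)=\mathbb P\big(\max_{j\in A}s_j+u\ge\max_{i\notin A}s_i\big)=\sum_{j\in A}F_{A,j}(u),$$

where $F_{A,j}$ also requires that $j$ be the maximizer within $A$. Each $F_{A,j}$ is nondecreasing, log-concave and positive near $0$, with $F_{A,j}(0)=p_j^g$. It therefore has a finite right derivative $a_{A,j}$ at $0$, and

$$F_{A,j}(u)\le p_j^g\exp(ua_{A,j}/p_j^g)\qquad(u\ge0).$$

Put $a_A=\sum_{j\in A}a_{A,j}$. This is positive, because $F_A(u)\to1>F_A(0)$. Using $e^t-1\le2t$ on $[0,1]$,

$$F_A(\sqrt\delta/a_A)-F_A(0)\le2\sqrt\delta.\tag{2}$$

Let $a=\min_Aa_A$.

**Step 2: the moments control the weights.** Fix $v\in\mathbb R^d$, and let $R=\max_iw_i\cdot v-\min_iw_i\cdot v$. If $R>0$, cut the numbers $w_i\cdot v$ at their largest gap. This gives a set $A$ with $(w_j-w_i)\cdot v\ge R/k$ for all $j\in A$ and $i\notin A$. Hence

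$$\mathbb P(g(x+tv)\in A)\ge F_A(tR/k)\qquad(t\ge0),$$

with equality at $t=0$. The left side has derivative $\sum_{j\in A}M_j^g\cdot v$ at $t=0$. It follows that $aR/k\le\sqrt k\,|M^gv|$.

Let $W$ have rows $w_i$. Since $w_1=0$, we get $|Wv|\le\sqrt kR\le(k^2/a)|M^gv|$ for every $v$. Thus $W=BM^g$ for some matrix $B$ with $\|B\|_{\rm op}\le k^2/a$.

In particular, $|w_i|\le k^2/a$. For $i\ne1$, the score $s_i$ takes each sign with probability at least $\sqrt\delta$. Chebyshev's inequality then gives $|b_i|\le\delta^{-1/4}k^2/a$.

**Step 3: the score deficit.** By Lemma 7,

$$\mathbb E[s_{g(x)}(x)-s_y(x)]=\mathrm{tr}(BM^gD^\top)+\sum_ib_i(p_i^g-p_i)\le2k^{5/2}\delta/a.\tag{3}$$

Choose $A$ with $a_A=a$. On the event $\{y\in A,\ g(x)\notin A\}$, the nonnegative integrand in (3) is at least $\max_{i\notin A}s_i-\max_{j\in A}s_j$. Split this event according to whether that difference exceeds $\sqrt\delta/a$. By (2), (3) and Markov's inequality,

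$$\mathbb P(y\in A,\ g(x)\notin A)\le2\sqrt\delta+2k^{5/2}\sqrt\delta .$$

The probability of $\{y\notin A,\ g(x)\in A\}$ differs from that of this event by $|\sum_{i\in A}(p_i^g-p_i)|\le\sqrt k\delta^2$. Adding the two proves the lemma. ∎

### E.3 Proof of Lemma 3: later splits

Put $\theta_i=(b_i,w_i)$. Suppose first that the $\theta_i$ with $i\in A$ all coincide. Then some $i\in A$ has $p_i^g=0$, so $p_i\le\lambda$. The sets $\{i\}$ and $A\setminus\{i\}$ have leak at most $2\lambda$.

Otherwise, translate and rescale all the $\theta_i$ so that $\{\theta_i\}_{i\in A}$ contains $0$ and has diameter $1$. This does not change $g$. Project onto a diameter and cut at the largest gap. We obtain $A=A'\sqcup A''$ with $|\theta_i-\theta_j|\ge1/k$ for all $i\in A'$ and $j\in A''$.

Since $\zeta\le\lambda$,

$$\mathbb E\big[s_{g(x)}\mathbf 1\{g(x)\in A\}-s_y\mathbf 1\{y\in A\}\big]\le\sqrt k\,\lambda .$$

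The event that exactly one of $y,g(x)$ lies in $A$ has probability at most $\lambda$. Also $\mathbb P(\max_{i\in A}|s_i|>1+t)\le2ke^{-t^2/2}$. So that event contributes at most $C\lambda\sqrt{\ln(k/\lambda)}$ in absolute value, and

$$\mathbb E\big[(s_{g(x)}-s_y)\mathbf 1\{y,g(x)\in A\}\big]\le C\lambda\sqrt{k\ln(1/\lambda)} .$$

By anti-concentration, the probability that $|s_i-s_j|\le\sqrt\lambda$ for some $i\in A'$ and $j\in A''$ is at most $Ck^3\sqrt\lambda$. By Markov's inequality, $y$ and $g(x)$ therefore lie in different parts of $A$ with probability at most $Ck^3\sqrt\lambda+C\sqrt{k\lambda\ln(1/\lambda)}$. Adding $\mathrm{leak}(A)$ bounds the leak of either part. ∎

### E.4 Proof of Lemma 4: a hard pair

Number the classes $0,\dots,K$. Let $g(z)$ be the largest $i$ with $z_i>i$, or $0$ if there is none. This is the almost-everywhere limit, as $R\to\infty$, of the classifier with scores $s_0=0$ and $s_i=R^i(z_i-i)$. That proves item 1.

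We build $f$ one coordinate at a time. At stage $i$ we have labelings $f,g$ of $\mathbb R^i$ with classes $0,\dots,i$. For $0\le s\le\ell$, define

$$e_s^{(i)}=\max_j\ \sup\Big\{\big|\mathbb E[q\,(f_j-g_j)]\big|:\ \deg q\le s,\ \|q\|_2\le1\Big\}.$$

We maintain $e_0^{(i)}=0$. The class frequencies of $f$ then equal those of $g$, which are at least $ce^{-i^2}$.

**Stage 1.** Put $\eta=2\varepsilon$. Take two intervals of Gaussian mass $\eta$, immediately to the left and right of the point $1$. Obtain $f$ from $g$ by flipping the label on both. The intervals have equal mass and length $O(\eta)$. Subtracting $q(1)$ from $q$ shows that $e_0^{(1)}=0$ and $e_\ell^{(1)}\le C_\ell\eta^2$.

**From stage $i-1$ to stage $i$.** Write $e=e_\ell^{(i-1)}$. Consider the functional $q\mapsto\mathbb E[q(g_j-f_j)]$ on polynomials of degree at most $\ell$. By (1), its norm with respect to $L^1(\gamma|_{\{f=j\}})$ is at most $\exp(C_\ell i^2)\,e$.

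By Hahn–Banach, the functional is represented by a function on $\{f=j\}$ whose supremum obeys the same bound. Combining these functions over $j$ gives $\psi$ with $\|\psi\|_\infty\le\exp(C_\ell i^2)\,e$ and

$$\mathbb E[q\,(1+\psi)f_j]=\mathbb E[q\,g_j]\qquad(j<i,\ \deg q\le\ell).\tag{4}$$

Summing over $j$ also gives $\mathbb E[q\psi]=0$.

Define $\varphi$ by $\Phi(i+\varphi(z))=\Phi(i)(1+\psi(z))$. Let $H_i=\exp(C_\ell i^2)$, with $C_\ell$ large enough. If $H_ie\le1$, then $\varphi$ is well defined and $\|\varphi\|_\infty\le H_ie$. The new labeling $f'$ gives $(z,z_i)$ the label $i$ if $z_i>i+\varphi(z)$, and the label $f(z)$ otherwise. The new $g'$ is obtained from $g$ in the same way with $\varphi=0$.

Let $q(z,z_i)$ have degree at most $s\le\ell$ and norm at most $1$. Expand it in the orthonormal Hermite polynomials $\mathsf h_a$ of $z_i$:

$$q(z,z_i)=q(z,i)+\sum_{a=1}^sq_a(z)\big(\mathsf h_a(z_i)-\mathsf h_a(i)\big),\qquad\deg q_a\le s-1,\quad\|q_a\|_2\le1 .$$

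The term $q(z,i)$ contributes nothing to $\mathbb E[q(f'_j-g'_j)]$. For $j<i$ this is (4), and for $j=i$ it follows from $\mathbb E[q(\cdot,i)\psi]=0$. In particular, $e_0^{(i)}=0$.

For $j<i$, the $a$-th remaining term contributes

$$\mathbb E[q_a(f_j-g_j)]\int_{-\infty}^i(\mathsf h_a-\mathsf h_a(i))\,d\gamma\ +\ \mathbb E\Big[q_af_j\int_i^{i+\varphi}(\mathsf h_a-\mathsf h_a(i))\,d\gamma\Big].$$

The first part is at most $C_\ell i^\ell e_{s-1}^{(i-1)}$ in absolute value, and the second is at most $C_\ell i^\ell\|\varphi\|_\infty^2$. For $j=i$ only a part of the second kind appears. After enlarging the constant in $H_i$, we conclude that whenever $H_ie_\ell^{(i-1)}\le1$,

$$e_s^{(i)}\le H_i\Big(e_{s-1}^{(i-1)}+\big(e_\ell^{(i-1)}\big)^2\Big)\qquad(1\le s\le\ell).\tag{5}$$

**Solving the recursion.** Put $E_r=e_\ell^{(1+\ell r)}$ and $B_r=(2H_{1+\ell(r+1)})^\ell$. Suppose $B_rE_r\le1$. By (5), each of the next $\ell$ stages multiplies $e_\ell$ by at most $2H_i$. All these stages are therefore valid, and both $e_\ell$ and $\|\varphi\|_\infty$ stay at most $B_rE_r$.

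Apply (5) $\ell$ times, lowering $s$ from $\ell$ to $0$. Since $e_0=0$, this gives

$$E_{r+1}\le B_r^3E_r^2 .$$

We have $\ln B_r\le C_\ell(r+1)^2$, and $\sum_r(r+1)^22^{-r}$ converges. Induction therefore gives

$$B_rE_r\le(C_\ell\eta^2)^{2^r}\le1$$

for all $r$, provided $\eta$ is small in terms of $\ell$ alone. Finally, $K=\ell m+1$ gives

$$\Delta_\ell(f,g)\le E_m\sqrt{(K+1)/\min_jp_j}\le(C_\ell\eta^2)^{2^m}.$$

This proves item 3.

**Distance from linear classifiers.** Let $\bar f$ be the labeling built from the same first stage with every $\varphi$ set to zero. Then

$$\mathbb P(f\ne\bar f)\le\sum_r\ell B_rE_r\le C_\ell\eta^2 .$$

Fix $U$, put $z=Ux$, and condition on the component of $x$ orthogonal to the first row of $U$. With probability at least $0.9$ we have $z_i\le i$ for all $i\ge2$. Along the remaining line, $\bar f$ then takes the values $0,1,0$ on three consecutive intervals, each of mass at least $\eta$.

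The classes of a linear classifier are convex, so it must be wrong on the whole of one of these intervals. Its distance from $f$ is thus at least $0.9\eta-C_\ell\eta^2\ge\varepsilon$. This proves item 2. ∎

### E.5 Proof of Lemma 5: indistinguishability at scale $\sqrt d$

Let $L_f=dP_f^n/dQ_0^n$, and let $\tilde G_f=\tilde M\tilde M^\top$ with $\tilde M$ as in Lemma 9.

**The second moment.** For independent $U,U'$ we have $\mathbb E_{Q_0^n}L_f^2=\mathbb E\kappa_{ff}^n$. The entries of $\sqrt d\,UU'^\top$ are uniformly subgaussian and converge jointly to independent standard Gaussians. By Lemma 9, $\kappa_{ff}^n\le e^{nko}$ is uniformly integrable, and

$$\mathbb E_{Q_0^n}L_f^2\to\exp\big(\beta^2\|\tilde G_f\|_F^2/2\big).\tag{6}$$

**A statistic that accounts for it.** Let $n_i$ be the number of samples labeled $i$. Let $v_i$ be the sum of their features divided by $\sqrt{n_i}$, or $0$ if $n_i=0$. Define

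$$S_{ij}=\big(v_i\cdot v_j-d\,\mathbf 1\{i=j\}\big)/\sqrt d .$$

Under $Q_0^n$, the central limit theorem gives $S\Rightarrow\Gamma$, where $\Gamma$ is the symmetric Gaussian matrix with density proportional to $e^{-\|\Gamma\|_F^2/4}$.

Under $P_f^n$, condition on $U$ and on the labels. All $n_i$ are positive with probability tending to one. The components of the $v_i$ orthogonal to the rows of $U$ are then independent standard Gaussians. By the law of large numbers, $Uv_i/\sqrt n\to M_i^f/\sqrt{p_i}$ in probability. Hence $S\Rightarrow\Gamma+\beta\tilde G_f$.

Let $\Lambda_f$ be the likelihood ratio of $\Gamma+\beta\tilde G_f$ to $\Gamma$. Its second moment is exactly the limit in (6). For every bounded continuous $\chi$, expanding the square therefore gives

$$\mathbb E_{Q_0^n}\big(L_f-\chi(S)\big)^2\to\mathbb E\big(\Lambda_f(\Gamma)-\chi(\Gamma)\big)^2 .$$

The right side can be made arbitrarily small, and the same holds for $g$. By the triangle inequality in $L^1$,

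$$\limsup_{d\to\infty}\mathrm{TV}(P_f^n,P_g^n)\le\mathrm{TV}(\Gamma+\beta\tilde G_f,\ \Gamma+\beta\tilde G_g)\le\tfrac\beta2\|\tilde G_f-\tilde G_g\|_F .$$

For either labeling, $\tilde M^\top\tilde M=\mathrm{Cov}(\mathbb E[z\mid y])\preceq I$. The two matrices $\tilde M$ are at Frobenius distance $\Delta_1(f,g)$. So $\|\tilde G_f-\tilde G_g\|_F\le2\Delta_1(f,g)$. ∎

### E.6 Proof of Lemma 6: indistinguishability beyond $\sqrt d$

Divide the samples into blocks of size at most $\lfloor1/(k\omega)\rfloor$. Since $nk\omega\ge1$, at most $\min\{n,3nk\omega\}$ blocks are needed. Pass from $P_f^n$ to $P_g^n$ by switching the labeling of one block at a time, always with a single shared $U$.

Consider one switch, on a block of size $b$. The joint law of $U$ and the samples outside the block is the same before and after it. Condition on those samples, and let $\pi$ be the posterior of $U$.

**The posterior is spread out.** The features are independent of $U$, so $\pi$ is the prior conditioned on the observed label sequence. There are at most $k^n$ such sequences. Except with probability $e^{-n}$, the observed one has probability at least $(ek)^{-n}$ given the features. In that case $\pi$ has density at most $(ek)^n\le e^{nk}$.

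Draw $U,U'$ independently from such a $\pi$, and apply Lemma 8 to each entry of $UU'^\top$. Since $n\ge\sqrt d$, for $t\ge1$,

$$\mathbb P(o\ge t\omega)\le2k^2\exp\big(-t^2(\omega/k)^2d/1536\big)\le e^{-t^2}.$$

Hence, for each fixed $r$,

$$\mathbb E\big[e^{o/\omega}o^r\big]\le C_r\omega^r.\tag{7}$$

**One block.** The two conditional laws of the block have densities with respect to $Q_0^b$. Their squared $L^2(Q_0^b)$ distance is

$$\mathbb E\big[\kappa_{ff}^b-\kappa_{fg}^b-\kappa_{gf}^b+\kappa_{gg}^b\big].$$

Put $h=f-g$ and $\kappa(s,t)=\kappa_{g+sh,\,g+th}$. The bracket is the integral over $[0,1]^2$ of

$$\partial_s\partial_t\,\kappa^b=b\,\kappa^{b-1}\kappa_{hh}+b(b-1)\,\kappa^{b-2}\,\kappa_{h,\,g+th}\,\kappa_{g+sh,\,h}.$$

By Lemma 9 and $bk\le1/\omega$, the absolute value of this expression is at most

$$e^{o/\omega}\Big[b\big(o\Delta_\ell^2+2ko^{\ell+1}\big)+b^2k\big(o\Delta_\ell+\sqrt{2k}\,o^{\ell+1}\big)^2\Big].$$

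By (7), its expectation is at most $C_\ell(\Delta_\ell^2+\omega^\ell)$.

Total variation is bounded by the $L^2$ distance of the densities. So one switch changes the law of the whole sample by at most $C_\ell(\Delta_\ell+\omega^{\ell/2})+e^{-n}$. Summing over the blocks completes the proof. ∎
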